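\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ST}{^{\mathsf T}}
\newcommand{\E}{\mathrm E}
\newcommand{\R}{\mathbb R}

\begin{document}
\begin{center}
{\bf\Large Efficient Estimation of Generalized Linear Models by Allreduce:\\ A Threshold at $n/p$ Clients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An Allreduce operation returns the sum of the clients' messages and nothing else. We determine how many clients it can support in logistic, probit and other binary regressions with $n$ observations and a diverging number $p$ of covariates, where $n$ is polynomial in $p$. For $K\le cn/(p\log n)$ clients, two rounds with messages of length polynomial in $p$ give an asymptotically efficient estimator. For $K\ge n/p^{1-\varepsilon}$, no fixed number of rounds and no fixed polynomial message length give even $\sqrt n$-consistency once $n$ is a large enough power of $p$. In that regime a single round needs messages whose length is linear in $K$, up to logarithms. The lower bounds hold for all randomized, adaptive protocols. The main tool is a general theorem that converts rounds of summation into the same number of rounds of statistical queries.
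\end{abstract}

\section{Introduction}
When data are spread over very many clients, a server cannot afford to read one message from each of them. Large systems therefore add the messages inside the network and deliver only the total. This operation is called Allreduce \citep{PY}. Secure aggregation provides the same interface for reasons of privacy \citep{Bon}. Its statistical cost is measured by the number of rounds and by the length of the vector being added.

The standard distributed estimators for generalized linear models (GLMs) are of this type. Averaging \citep{ZDW} and the aggregated estimating equation estimator \citep{LX} take one round. The one-step estimator of \citet{HH} takes two. \citet{Zhou} studied these methods with a diverging number $p$ of covariates and heterogeneous designs, and recommended Allreduce for adding the local information matrices. They proved efficiency for $K=o(\sqrt n/p)$ clients with one round and for $K=O(\sqrt{n/p})$ with two. This raises a basic question. Does a limit on $K$ come from these particular estimators, or from aggregation itself?

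Known lower bounds do not answer it. Those of \citet{Duchi}, \citet{BO} and \citet{DF} limit the bits that an individual client may send. The unrestricted bound of \citet{AS} concerns one round with fewer than order $p^2$ bits. None of them constrains a client with at most $p$ observations that may send $p^2$ numbers, since its whole data set then fits in one message. On the positive side, \citet{HAB} construct additive summaries from polynomial approximations of the log-likelihood. Their length grows like $p^k$ with the degree $k$, and a fixed degree leaves a bias.

This paper makes three contributions.

First, we show that two rounds remain efficient up to $K\le cn/(p\log n)$. Apart from the logarithm, this is the square of the range in \citet{Zhou}.

Second, and mainly, we show that $n/p$ is a barrier for every protocol. If $K\ge n/p^{1-\varepsilon}$, one round needs about $K$ bits to be $\sqrt n$-consistent. If moreover $n=p^A$, then $R$ rounds of polynomial length incur an error of at least $n^{-CA^{-1/2^R}}$, with $C$ independent of $A$. Hence either two rounds are enough or no bounded number is. To our knowledge, these are the first lower bounds for GLMs that arise from summation alone.

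Third, we prove that, near a fixed distribution, any $R$-round summation protocol can be simulated by $R$ batches of statistical queries. The number of queries in a batch is at most the total number of bits and does not depend on $K$. This result is not specific to regression.

Section~\ref{s2} gives the notation and Section~\ref{s3} the results. Section~\ref{s4} lists what remains open. All proofs are in the Appendix.

\section{Notations}\label{s2}
Each of $K$ clients holds $m$ observations $(z_i,y_i)\in\R^p\times\{0,1\}$, and $n=Km$. The observations are independent and
\[
P(y_i=1\mid z_i)=h(z_i\ST\beta).
\]
With $u'=h'/\{h(1-h)\}$, the Fisher information is $F_n(\beta)=\sum_i (u'h')(z_i\ST\beta)z_iz_i\ST$. Limits are taken as $p\to\infty$. The letters $c,C$ denote positive constants that may change from line to line. For a set $S$ of coordinates, $\chi_S(z)=\prod_{i\in S}z_i$.

An \emph{$(R,D)$-protocol} has $R$ rounds. Round $j$ uses a finite abelian group $G_j$ with at most $2^D$ elements, where $D\ge1$ is an integer. Each client computes an element of $G_j$ from its data, its index, the earlier sums, and public and private randomness. Everyone then learns the sum of the $K$ elements. The estimator is a function of the $R$ sums and the public randomness. Computation is unrestricted.

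Adding real vectors in fixed-point arithmetic is a special case, with $O(\log n)$ bits per entry. So are hashing, sketching, and sending raw observations in reserved slots.

\section{The number of clients that Allreduce can support}\label{s3}
\begin{assumption}\label{A1}
The inverse link $h$ is a real-analytic bijection from $\R$ onto $(0,1)$ with $h'>0$.
\end{assumption}
\begin{assumption}\label{A2}
Almost surely $\|z_i\|^2\le 8p$ and $|z_i\ST\beta|\le1$. For each client, the average of $\E z_iz_i\ST$ over its observations has eigenvalues in $[1/2,2]$.
\end{assumption}
Assumption~\ref{A1} is in force throughout. It covers the logit, probit and complementary log-log links. Let $\mathcal P$ be the set of joint laws that satisfy Assumption~\ref{A2}. The covariate distributions are unknown, may differ between observations, and may be degenerate.

\subsection{Two rounds below the threshold}
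A Fisher-scoring step from a pilot $\tilde\beta$ has a bias that is quadratic in $\beta-\tilde\beta$. A client with more than about $p\log n$ observations can estimate its share of this bias and subtract it before the sum is taken. In Algorithm~\ref{alg}, a tilde with index $i$ means evaluation at $z_i\ST\tilde\beta$.

\begin{algorithm}[ht]
\caption{One-step estimator with locally corrected scores}\label{alg}
\begin{algorithmic}[1]
\STATE \emph{Round 1.} Solve $\sum z_i\{y_i-h(z_i\ST\tilde\beta)\}=0$ on the data of the first $\lceil p^3/m\rceil$ clients. If this is one client, it sends $\tilde\beta$. Otherwise these clients send their data in separate slots. They take no further part.
\STATE Every other client gives each observation an independent uniform address in $\{1,\dots,J\}^J$. For a prefix $v$, let $I_v$ be its observations whose address starts with $v$, and let $F_v=\sum_{i\in I_v}\tilde u_i'\tilde h_i'z_iz_i\ST$.
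\STATE Working from the leaves to the root, it computes $\hat\Delta_v=F_v^{-1}T_v$, where
\[
T_v=\sum_{i\in I_v}z_i\tilde u_i'\Big[y_i-\tilde h_i-\sum_{l=2}^J\frac{\tilde h_i^{(l)}}{l!}\prod_{b=1}^l z_i\ST\hat\Delta_{vb}\Big].
\]
The sum over $l$ is omitted at the leaves.
\STATE \emph{Round 2.} Add the root pairs $(T_\emptyset,F_\emptyset)$ over clients to get $(T,\tilde F)$. Return $\hat\beta=\tilde\beta+\tilde F^{-1}T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t1}
Fix $A\ge4$, and let $p^4\le n\le p^A$ and $K\ge p$.

(i) There is $c=c(A)>0$ such that, if $K\le cn/(p\log n)$, Algorithm~\ref{alg} with $J=\lceil2A\rceil$ satisfies
\begin{equation}\label{eff}
\alpha\ST F_n^{1/2}(\beta)(\hat\beta-\beta)\to_d N(0,1)
\end{equation}
for every sequence of laws in $\mathcal P$ and unit vectors $\alpha$. The two rounds use $O(p^4\log n)$ and $O(p^2\log n)$ bits.

(ii) With no upper bound on $K$, \eqref{eff} is attained in $\log_2A+O(1)$ rounds of $O(p^4\log n)$ bits.
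\end{theorem}
A pooled pilot sample was used by \citet{Wang}. Estimating powers by products of independent estimates is the idea behind higher-order influence functions \citep{Robins}; see also \citet{BJW}.

\subsection{One round above the threshold}
\begin{theorem}\label{t2}
Fix $\varepsilon\in(0,1)$ and $A\ge1$, and let $p\le n\le p^A$ and $K\ge n/p^{1-\varepsilon}$. There is $C$ such that, for all large $p$, every $(1,D)$-protocol satisfies
\[
\sup_{P\in\mathcal P}P\big(|\hat\beta_1-\beta_1|\ge (mD)^{-1/2}(\log n)^{-C}\big)\ge 1/3 .
\]
In particular, uniform $\sqrt n$-consistency requires $D\ge cK/(\log n)^{2C}$.
\end{theorem}
Up to logarithms, a sum of $D$ bits is thus worth no more than the data of $D$ clients, however many clients contribute to it.

\subsection{Any fixed number of rounds above the threshold}
A statistical query \citep{Kearns} is a function $\psi$ with values in $[-1,1]$. Its answer is an approximation of $P\psi=\int\psi\,dP$.

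\begin{theorem}\label{t3}
Let $Q$ be a distribution on a finite set, let $0<\delta\le1/16$, and put $\mathcal N=\{P:|P-Q|\le\delta Q\}$. Suppose each of $K$ clients holds one independent draw from $P\in\mathcal N$. For every $(R,D)$-protocol there is a randomized algorithm, not depending on $P$, that asks $R$ successive batches of at most $RD$ statistical queries and has the following property. If all answers have error at most $\delta/K$, its output is within total variation distance $CR(RD)^3\delta^{1/4}$ of the public randomness and sums of the protocol. The constant $C$ is absolute.
\end{theorem}
Earlier reductions to statistical queries simulate the clients one at a time \citep{SVW}, so their cost grows with $K$. Theorem~\ref{t3} is closer in spirit to the reduction of turnstile algorithms to linear sketches \citep{LNW}. Its proof borrows dissociated sets from additive combinatorics \citep{Chang}. It leads to our main result.

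\begin{theorem}\label{t4}
Fix $R\ge1$, $c_0\ge1$ and $\varepsilon\in(0,1)$. There is $C_*=C_*(R,c_0,\varepsilon)$ such that the following holds for every fixed $A\ge1$ and all large $p$. If $n\le p^A$ and $K\ge n/p^{1-\varepsilon}$, then every $(R,D)$-protocol with $D\le p^{c_0}$ satisfies
\[
\sup_{P\in\mathcal P}P\Big(|\hat\beta_1-\beta_1|\ge p^{-C_*A^{1-2^{-R}}}\Big)\ge1/3 .
\]
\end{theorem}
The exponent is $o(A)$, whereas $\sqrt n$-consistency at $n=p^A$ needs the exponent $A/2$. Theorems~\ref{t1} and~\ref{t4} therefore give a dichotomy.

\begin{corollary}
Let $m=\lceil p^\gamma\rceil$ with $\gamma\ge0$, and let $K=p^A$ with an integer $A\ge4$.

(i) If $\gamma>1$, then for every $A$ some $(2,p^5)$-protocol is asymptotically efficient.

(ii) If $\gamma<1$, then for all $R,c_0,\eta>0$ and all sufficiently large $A$, no $(R,\lfloor p^{c_0}\rfloor)$-protocol attains the rate $n^{-\eta}$ uniformly over $\mathcal P$.
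\end{corollary}

\begin{remark}
Summation is the only obstacle in (ii). A server that could read the messages separately would receive all the data in one round of $O(p^2)$ numbers per client.
\end{remark}
\begin{remark}
In both lower bounds all clients have the same distribution. For $m=1$ the observations are i.i.d.\ with sub-Gaussian covariates. For $m>1$ the hard designs are stratified, and their fourth moments grow with $m$. The constructions use a hidden direction, as in \citet{DKS}, and moment matching against non-adaptive queries, as in \citet{DF}.
\end{remark}

\section{Concluding remarks}\label{s4}
For estimation by summation, the limit on the number of clients is real, and it lies near $n/p$. Below it, each client can remove the bias of its own score. Above it, the unknown design masks the nonlinearity of the link, and the number of rounds or the exponent of the message length must grow with $\log n/\log p$.

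The results are asymptotic, and Theorem~\ref{t4} is informative only for large $A$. We have not shown that the $\log_2A$ rounds of Theorem~\ref{t1}(ii) are optimal. The window between $m=p^{1-\varepsilon}$ and $m=p\log n$ is open, as are lower bounds for count responses.

\section*{Appendix}
\noindent\textbf{A\quad Proof of Theorem \ref{t1}}

(i) Here $m\ge Cp\log n$ with $C$ as large as we wish. By the matrix Chernoff inequality \citep{Tropp} and a union bound, with probability tending to one
\begin{equation}\label{gram}
cmI\preceq\sum_{i\in I_v}z_iz_i\ST\preceq CmI\quad\text{for all clients and all prefixes }v .
\end{equation}
The pilot sample has size $n_0\ge p^3$, and $n_0=o(n)$. Its estimating function is the gradient of a concave function. At $\beta$ it has norm $O_p(\sqrt{pn_0})$, and within distance $(8p)^{-1/2}$ of $\beta$ the curvature is at least $cn_0$. So $\Delta=\beta-\tilde\beta$ has norm $O_p(1/p)$. We may therefore assume $\delta:=\sqrt{8p}\,\|\Delta\|\le p^{-1/3}$. Condition on the pilot data, all covariates and all addresses.

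\emph{Bias.} Let $b_v=\E\hat\Delta_v-\Delta$. Then $F_vb_v=\sum_{I_v}z_i\tilde u'_ir_i$ for certain remainders $r_i$, and \eqref{gram} gives $\|b_v\|\le Cm^{-1/2}\|r\|$. At a leaf, $|r_i|\le C\delta|z_i\ST\Delta|$. At an inner node the children are independent. If their biases have norm at most $\|\Delta\|$, Taylor's formula gives
\[
|r_i|\le C\delta\sum_b|z_i\ST b_{vb}|+C\delta^J|z_i\ST\Delta| .
\]
Thus $\|b_v\|\le C\delta\max_b\|b_{vb}\|+C\delta^J\|\Delta\|$. By induction, $\|b_\emptyset\|\le C\delta^J=o(n^{-1/2})$.

\emph{Variance.} We show by induction that $\mathrm{Cov}(\hat\Delta_v)\preceq CI/m$. This is clear at the leaves. For a child $vb$, let $\mu_b$ and $C_b$ be the mean and covariance of $(z_i\ST\hat\Delta_{vb})_{i\in I_v}$. Then $\|C_b\|\le C$, the diagonal of $C_b$ is at most $Cp/m$, and $\|\mu_b\|_\infty\le2\delta$.

The covariance matrix of the coordinatewise product over $b\le l$ is a sum of Hadamard products with $l$ factors. Each factor is $C_b$ or $\mu_b\mu_b\ST$, and at least one is a $C_b$. For positive semidefinite matrices, Schur's inequality states that $\|M\circ M'\|\le\|M\|\max_iM'_{ii}$. Since $l\ge2$, the covariance has norm at most $C(\delta^2+p/m)$. So the correction in $T_v$ has covariance $o(m)I$, and the rest of $T_v$ has covariance at most $CmI$. This closes the induction.

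\emph{Limit.} The clients are independent, so
\[
\alpha\ST F_n^{1/2}(\beta)(\hat\beta-\beta)=\alpha\ST F_n^{1/2}(\beta)\tilde F^{-1}\sum_i z_i\tilde u_i'\{y_i-h(z_i\ST\beta)\}+o_p(1),
\]
where the sum omits the pilot sample. Since $\delta\to0$ and $n_0=o(n)$, both $\tilde F$ and the covariance of the sum differ from $F_n(\beta)$ by $o(n)$ in operator norm. The right side is therefore a sum of independent centered terms of size $O(\sqrt{p/n})$ whose total variance tends to one. This gives \eqref{eff}. On the events used, all transmitted numbers are polynomially bounded. Rounding them to multiples of $n^{-C}$ changes none of the estimates.

(ii) After the pilot, take uncorrected scoring steps, each on $\lfloor K/\log n\rfloor$ fresh clients. The pooled design of each such group is well conditioned, again by the matrix Chernoff inequality. The bounds for a leaf show that a step replaces $\delta$ by at most $C\delta^2+O_p(p\sqrt{\log n/n})$. After $\log_2A+O(1)$ steps the second term dominates. A last step on the remaining $K(1-o(1))$ clients has bias $C\delta\|\Delta\|=O_p(p^{3/2}\log n/n)=o_p(n^{-1/2})$. The limit follows as in (i).\hfill$\square$

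\bigskip
\noindent\textbf{B\quad Two lemmas and the proof of Theorem \ref{t2}}

\begin{lemma}\label{red}
Consider $K$ clients with one observation $(x,y)$ each and coefficient vector $b$. Suppose $x$ has dimension $d'\le p/m$, $\|x\|^2\le3d'$, $|x\ST b|\le1$ and $I/2\preceq\E xx\ST\preceq2I$. Using private randomness, the clients can turn their data into a sample from a law in $\mathcal P$ with $\beta_1=b_1/\sqrt m$.
\end{lemma}
\begin{proof}
Split the $p$ coordinates into $m$ blocks of size $\lfloor p/m\rfloor$ or $\lceil p/m\rceil$. Row $i$ of a client is supported on block $i$. Row 1 is $\sqrt m$ times $x$ padded with random signs, and its response is $y$. The other rows are $\sqrt m$ times random signs, with Bernoulli$(h(0))$ responses. Take $\beta=(b/\sqrt m,0)$.
\end{proof}

\begin{lemma}\label{pade}
There is $x_0\in[-1/4,1/4]$ with the following property. For each $k$, all $s$ near $x_0$ and $0\le l\le2k+1$, there are polynomials $A_l,B_l$ of degree at most $k$ such that
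\[
A_l(x)+B_l(x)h(s+x)=x^l+O(|x|^{2k+2}),\qquad|x|\le1 .
\]
The coefficients and the implied constant are bounded uniformly in $s$. The pairs $(A_l,B_l)$ form a basis of all pairs of polynomials of degree at most $k$.
\end{lemma}
\begin{proof}
The function $h$ has different finite limits at $\pm\infty$, so it is not rational. Hence the $2k+2$ analytic functions $x^i$ and $x^ih(x)$, $i\le k$, are linearly independent, and their Wronskian has isolated zeros. Choose $x_0$ outside these zeros for all $k$. Near $x_0$, the map from a pair $(A,B)$ to the first $2k+2$ Taylor coefficients has a bounded inverse.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t2}.}
By Lemma~\ref{red} we may give each client one observation. Let $d=\lfloor p/m\rfloor-2$ and $\rho=1/\log n$. Fix a constant $k$ with $d^{(k+1)/2}\ge K$. Under the reference law $Q$, let $w=\pm1$ and $y\in\{0,1\}$ be uniform and $z\sim N(0,I_d)$, all independent. The covariate is $(w,1,z)$. Let $v$ be uniform on the unit sphere and $t=v\ST z$. Put $\delta=c/\sqrt D$ and $\theta=\delta\rho^{2k+1}$. Let $\bar h$ be $h$ with its argument clipped to $[-1,1]$.

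\emph{The two hypotheses.} Under $P_0$ the covariates have their $Q$-law and the success probability is $h_0=\bar h(x_0+\rho t)$. Under $P_1$ they have relative density $1+a(t,w)$ and the success probability is $h_1=\bar h(x_0+\theta w+\rho t)$. For each $w$ we require
\begin{equation}\label{match}
\E_t\big[a\{A(\rho t)+B(\rho t)h_1\}\big]=-\E_t\big[B(\rho t)(h_1-h_0)\big]\quad\text{whenever }\deg A,\deg B\le k .
\end{equation}
Seek $a$ as a polynomial in $t$ of degree at most $2k+1$ times $1\{|t|\le1\}$. In the basis of Lemma~\ref{pade}, with $s=x_0+\theta w$, the system reads
\[
\E_t[a\{t^l+O(\rho)\}]=O(\theta\rho^{-l}),\qquad 0\le l\le2k+1 .
\]
Its matrix is within $O(\rho)$ of a fixed positive definite matrix. So it has a solution with $|a|\le C\delta$. Taking $B=0$ shows that $P_1$ is a probability law.

Let $g_v=d(P_1-P_0)/dQ$. Then $|g_v|\le C\delta$. By \eqref{match}, for each $(w,y)$ it is orthogonal to the polynomials in $t$ of degree at most $k$. Its Hermite expansion gives
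\begin{equation}\label{mehler}
|\E_Qg_vg_{v'}|\le C\delta^2|v\ST v'|^{k+1}.
\end{equation}

\emph{Using the sum.} Condition on the randomness of the protocol. The law $P_r=P_0+r(P_1-P_0)$, $0\le r\le1$, dominates $\pi Q$ for a constant $\pi>0$. Write
\[
P_{r+r'}=\pi(1+r'g_v/\pi)Q+(P_r-\pi Q).
\]
Let $I$ be the set of clients that draw from the first component, and let $S$ be the sum of their messages. Given $I$, the total is $S$ plus an independent term whose law does not involve $r'$. At $r'=0$ the clients in $I$ have law $Q$. So the derivative in $r$ of the law of the total has $L^1$ norm at most
\[
\pi^{-1}\E\,\big|\E_Q[\Gamma_v\mid S,I]\big|,\qquad \Gamma_v=\sum_{i\in I}g_v(X_i).
\]
In this expression the law of $(I,S)$ does not depend on $v$.

Fix $I$, and regard $g(X_i)$ and $\Gamma$ as elements of $L^2(dv)$. For each of the at most $2^D$ values $s$, let $e_s$ be a unit vector in the direction of $\E[\Gamma\mid S=s]$. By Jensen's inequality, symmetrization, and the maximal inequality for Rademacher sums,
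\[
\E\|\E[\Gamma\mid S]\|^2\le\E\max_s\langle e_s,\Gamma\rangle^2\le CD\,\E\max_s\sum_{i\in I}\langle e_s,g(X_i)\rangle^2\le CD\,\E\|\mathcal G\|,
\]
where $\mathcal G$ is the Gram matrix of the $g(X_i)$. Its diagonal is at most $C\delta^2$. By Fubini's theorem and \eqref{mehler}, each other entry has second moment $\E_{v,v'}(\E_Qg_vg_{v'})^2\le C\delta^4d^{-k-1}$. Hence $\E\|\mathcal G\|\le C\delta^2$.

Integrate over $r$. For some $v$, the outputs under $P_0$ and $P_1$ are then within total variation distance $C\delta\sqrt D\le1/10$, if $c$ is small. Conditioning the covariates on $|\rho t|\le1/4$ and $\|z\|^2\le2d$ changes the laws of the sample by $o(1)$. It also removes the clipping and gives the conditions of Lemma~\ref{red}. The first coefficients differ by $\theta$, so the two-point bound proves the theorem.\hfill$\square$

\bigskip
\noindent\textbf{C\quad Proof of Theorem \ref{t3}}

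The simulator first draws all public and private randomness, so we may assume that the protocol is deterministic. Put $L=RD$ and $\pi=\sqrt\delta$.

Give each client independently the label $1$, $2$ or $3$ with probability $\pi$ each, and the label $0$ otherwise. Clients with label 3 draw from
\[
P^\sharp=Q+(P-Q)/\pi ,
\]
and all others draw from $Q$. The data are then i.i.d.\ with law $P$, and $|P^\sharp-Q|\le\pi Q$. The law of the labels does not depend on $P$, and the simulator draws them too.

\begin{lemma}\label{lin}
Fix maps $M_1,\dots,M_K$ into an abelian group of size at most $2^L$. There are at most $L$ queries $\psi_i$ and a number $T$, determined by the maps and the labels, with $\E T\le C\pi L^3$ and the following property. If $P,P'\in\mathcal N$ and $|P\psi_i-P'\psi_i|\le2\delta/K$ for all $i$, then, given the labels, the two laws of $\sum_{k:\,\mathrm{label}\ne0}M_k(X_k)$ are within total variation distance $T$.
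\end{lemma}
\begin{proof}
Let $I_r$ be the clients with label $r$, and let $S_r$ be the sum of their messages. For a group element $g$ put
\[
|g|=\max_{r=1,2}\|\mathrm{law}(g+S_r)-\mathrm{law}(S_r)\|_1,\qquad W=\sum_{k\in I_3}\E_{x,x'\sim Q}|M_k(x)-M_k(x')|^2 .
\]
By Pinsker's inequality,
\[
W\le8\sum_{r=1,2}\sum_{k\in I_3}I_Q(X_k;M_k(X_k)+S_r),
\]
where $I_Q$ is mutual information when all data have law $Q$. A client is equally likely to have label 3 or label $r$. So the inner sum has the same mean as $\sum_{k\in I_r}I_Q(X_k;S_r)$. By independence, this is at most the entropy of $S_r$. Hence $\E W\le16L$.

List the group in nondecreasing order of $|g|$. Keep an element if it is not a $\{0,\pm1\}$-combination of those already kept. The kept elements $g_i$ have distinct subset sums, so there are at most $L$ of them. Every $g$ can be written as
\[
g=\sum_i\epsilon_i(g)g_i,\qquad\epsilon_i(g)\in\{0,\pm1\},
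\]
with $|g_i|\le|g|$ whenever $\epsilon_i(g)\neq0$. Define
\[
\psi_i(x)=K^{-1}\sum_{k\in I_3}\E_{x'\sim Q}\,\epsilon_i(M_k(x)-M_k(x')).
\]

Take any $f$ bounded by 1. Let $F(s)=\E f(s+S_1+S_2)$ and $\nabla_gF(s)=F(s+g)-F(s)$. Applying one difference to $S_1$ and the other to $S_2$ gives $|\nabla_g\nabla_{g'}F|\le|g||g'|$. Telescoping along the representation of $g$ then gives
\begin{equation}\label{tel}
\Big|\nabla_gF(s+g')-\sum_i\epsilon_i(g)\nabla_{g_i}F(s)\Big|\le L^2|g|^2+|g||g'| .
\end{equation}

Let the clients in $I_3$ draw from $(1-\lambda)P^\sharp+\lambda P'^\sharp$, which is at most $2Q$. Since $P'^\sharp-P^\sharp$ has total mass zero,
\[
\frac d{d\lambda}\E F(S_3)=\sum_{k\in I_3}\sum_x(P'^\sharp-P^\sharp)(x)\,\E\nabla_gF(S_3+g').
\]
Here $g=M_k(x)-M_k(x')$, $g'=M_k(x')-M_k(X_k)$, and $x'\sim Q$ is independent of everything else. Now use \eqref{tel} and $|P'^\sharp-P^\sharp|\le2\pi Q$. The derivative equals
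\[
\frac K\pi\sum_i(P'\psi_i-P\psi_i)\,\E\nabla_{g_i}F(S_3)+O(\pi L^2W).
\]
The first term is at most $4\pi L$ in absolute value. So $T=C\pi(L+L^2W)$ works.
\end{proof}

Fix $j\le R$ and a possible list $\tau$ of the first $j$ sums. Let $M_k^\tau(x)$ be the first $j$ messages of client $k$, computed as though the earlier sums were those in $\tau$. These maps depend only on $\tau_{<j}$. By induction on the rounds, the protocol produces $\tau$ exactly when $\sum_kM^\tau_k(X_k)=\tau$. Let $\psi_i^\tau$ and $T_\tau$ be given by Lemma~\ref{lin}.

Let $Y$ consist of all labels and the data of the clients with nonzero label. Clients with label 0 have law $Q$. Therefore
\[
P(\tau\mid Y)=\Phi_\tau\Big(\sum_{k:\,\mathrm{label}\ne0}M_k^\tau(X_k)\Big)
\]
for a function $\Phi_\tau$ that depends on the labels but not on $P$.

Given $X_k$, the label is 0 with probability at least $(1-3\pi)(1-\delta)\ge1-4\pi$. So $Y$ can be generated from the data of a random set of clients, each included with probability $4\pi$ independently of the data. By the chain rule and independence, the mutual information between $Y$ and the first $j$ sums is at most $4\pi$ times their entropy. With $\bar p(\tau)$ the unconditional probability of $\tau$, Pinsker's inequality gives
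\begin{equation}\label{ind}
\sum_\tau\E|\Phi_\tau-\bar p(\tau)|\le3\sqrt{\pi L}.
\end{equation}

Now fix the labels, and write $p_P(\tau)$ for the conditional probability of $\tau$. Suppose $P'\in\mathcal N$ agrees with $P$ on the $\psi_i^\tau$ to within $2\delta/K$. Applying Lemma~\ref{lin} to $\min\{\Phi_\tau,\bar p(\tau)\}$ gives
\begin{equation}\label{one}
p_{P'}(\tau)\ge p_P(\tau)-2\E_P\big[|\Phi_\tau-\bar p(\tau)|\ \big|\ \text{labels}\big]-\bar p(\tau)T_\tau .
\end{equation}

In round $j$, having produced $\tau_{<j}$, the simulator asks the queries $\psi_i^\tau$. For each possible next sum $s$, it computes the infimum $q(s)$ of $p_{P'}(\tau_{<j},s)$ over all $P'\in\mathcal N$ that fit the answers to within $\delta/K$. It draws $s$ with probability proportional to $q(s)$, or arbitrarily if this is undefined.

The true $P$ fits the answers, so $q(s)\le p_P(\tau_{<j},s)$. The total variation error of this draw is thus at most $\sum_s\{p_P(\tau_{<j},s)-q(s)\}/p_P(\tau_{<j})$. By \eqref{ind} and \eqref{one}, its mean over the labels and the true law of $\tau_{<j}$ is at most $6\sqrt{\pi L}+C\pi L^3$. Here we used that $\bar p$ does not depend on the labels. Coupling round by round proves the theorem.\hfill$\square$

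\bigskip
\noindent\textbf{D\quad Proof of Theorem \ref{t4}}

The first lemma shows that a small space of queries contains no nearly unbiased estimating function for a random direction.

\begin{lemma}\label{key}
Fix integers $a,k\ge1$ and let $q$ be large. Let $V$ be a space of dimension at most $N$ of polynomials of degree at most $a$ on $\{\pm1\}^q$, with values in a Euclidean space. Use the $L^2$ norm of the uniform measure. Let $v\in\{\pm1\}^q$ be uniform and $t=v\ST z/\sqrt q$. With probability at least $1-CN^2q^{-k}$,
\[
\|f_0\|+\|f_1\|\le C\rho^{-2k-1}\|f_0+h(s+\rho t)f_1\|
\]
for all $f_0,f_1\in V$, all $s$ near $x_0$, and all $0<\rho\le cq^{-k-1}$. The constants depend only on $a,k,h$.
\end{lemma}
\begin{proof}
Let $W=\mathrm{span}\{\chi_Sf:|S|\le k,\ f\in V\}$. It does not depend on $v$, and its dimension is at most $N(q+1)^k$. Put $e=f_0+h(s+\rho t)f_1$. Set $x=\rho t$ in Lemma~\ref{pade}, multiply by $f_1$, and replace $hf_1$ by $e-f_0$. This gives
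\begin{equation}\label{dist}
\mathrm{dist}(t^lf_1,W)\le C\rho^{-2k-1}\|e\|+C\rho q^{k+1}\|f_1\|,\qquad l\le2k+1 .
\end{equation}

Let $H_l=\binom ql^{-1/2}\sum_{|S|=l}\chi_S(v)\chi_S(z)$. This is the normalized Krawtchouk polynomial of degree $l$ in $t$. As $q\to\infty$ its coefficients converge to those of the normalized Hermite polynomial. Consecutive Hermite polynomials have no common zero, so $H_{2k}^2+H_{2k+1}^2\ge c$.

For unit vectors $w\in W$ and $f\in V$, Parseval's identity gives
\[
\E_v\langle w,H_lf\rangle^2=\binom ql^{-1}\sum_{|S|=l}\langle w,\chi_Sf\rangle^2\le\binom ql^{-1}\|w\|_4^2\|f\|_4^2\le Cq^{-l}.
\]
The last step is Bonami's inequality $\|f\|_4\le3^{\deg f/2}\|f\|_2$ \citep[Chapter~9]{OD}. It extends to vector values by Minkowski's inequality.

Sum over orthonormal bases of $V$ and $W$, and apply Markov's inequality. For any fixed $c'>0$, outside an event of probability $CN^2q^{-k}$, the projection of $H_lf$ on $W$ has norm at most $c'\|f\|$ for all $f\in V$ and $l\in\{2k,2k+1\}$. Together with \eqref{dist}, this yields
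\[
c\|f_1\|\le\|H_{2k}f_1\|+\|H_{2k+1}f_1\|\le(2c'+C\rho q^{k+1})\|f_1\|+C\rho^{-2k-1}\|e\| .
\]
Absorb the first term on the right, and use $\|f_0\|\le\|e\|+\|f_1\|$.
\end{proof}

The next lemma compares two adaptive Gaussian experiments. Let $g=(g_0,\zeta_1,\dots,\zeta_N)$ be standard Gaussian and $\varsigma>0$. In the first experiment, $Y_r$ is an affine function of $g_0$ plus $\varsigma\zeta_r$, with coefficients that depend on $Y_1,\dots,Y_{r-1}$. Write this as $Y=\mu(Y)+M(Y)g$. The second experiment has the same form with $\mu',M'$. Put
\[
\Sigma=MM\ST,\qquad x=\Sigma^{-1/2}(\mu'-\mu),\qquad B=\Sigma^{-1/2}(M'-M).
\]
In both experiments let $g^\perp$ be the projection of $g$ on $\ker M(Y)$. The coefficients may also depend on random parameters independent of $g$. These are then included in the joint laws.

\begin{lemma}\label{gauss}
If $N(\|x\|+\|B\|_F)\to0$ in probability in the first experiment, the total variation distance between the two laws of $(Y,g^\perp)$ tends to zero.
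\end{lemma}
\begin{proof}
The joint density of $(Y,g_0)$ at a point $(y,g_0)$ is unchanged if the coefficients are frozen at their values for $y$. So we may compute as in a non-adaptive experiment. Let $O=\Sigma^{-1/2}M$, which has orthonormal rows, and let $w=\Sigma^{-1/2}(y-\mu)$. Where $\|B\|<1$, the likelihood ratio of the second law to the first is
\[
\frac{\exp\{(\|w\|^2-\|w'\|^2)/2\}}{|\det(I+BO\ST)|},\qquad\text{where }(I+BO\ST)w'=w-x-Bg^\perp .
\]
In the first experiment, $\|w\|^2$ is the sum of the squared standardized innovations, so it is $\chi^2_N$. Given $Y$, the vector $g^\perp$ is standard Gaussian on $\ker M$, so $\|Bg^\perp\|=o_p(1/N)$. The ratio therefore tends to one in probability, which implies the claim.
\end{proof}

\noindent\emph{Step 1: parameters.} By Lemma~\ref{red} we again give each client one observation. Let $d=\lfloor p/\{m(R+2)\}\rfloor\ge p^{\varepsilon/2}$. Then $K\le d^{A_1}$ with $A_1=2A/\varepsilon$. Choose $\kappa=\kappa(R,c_0,\varepsilon)\ge1$ with $N:=R(RD+1)\le d^\kappa$. Set
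\[
\delta=d^{-13\kappa},\quad\varsigma=d^{-A_1-13\kappa-1},\quad a=\lceil8(A_1+14\kappa+1)\rceil,\quad b=4\kappa+R+1 .
\]
Then $Nd^{-a/8}\le\varsigma$. Put $\gamma_1=13\kappa+2b+2$, and for $1\le j\le R$ put
\[
k_j=\lceil3bA^{2^{-j}}\rceil,\qquad q_j=\lceil d^{b/k_j}\rceil\le\sqrt d,\qquad\gamma_{j+1}=(2k_j+2)\gamma_j+ab/k_j+b .
\]
Let $q_{R+1}=d$ and $\rho_j=d^{-\gamma_j}$. By induction,
\begin{equation}\label{exp}
\gamma_{j+1}\le C(R,c_0,\varepsilon)\,A^{1-2^{-j}} .
\end{equation}
From here on, multiplicative constants may depend on $A$.

\medskip
\noindent\emph{Step 2: the prior.} The covariate consists of an intercept and $z=(z^1,\dots,z^{R+1})$, with $z^j\in\{\pm1\}^d$. Independently for each $j$, let $v_j\in\{0,\pm1\}^d$ have a uniform support $J_j$ of size $q_j$ and uniform signs. Put $t_j=v_j\ST z^j/\sqrt{q_j}$.

For a set $U$ of coordinates in the blocks after $j$, let $U_l$ be its part in block $l$, and put $\omega(U)=\prod_{l>j}\binom d{|U_l|}^{-1}$. Let $\iota$ range over the at most $(d+1)^R$ values of $t_{<j}=(t_1,\dots,t_{j-1})$. For $j\le R$ define
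\[
\xi_j(z)=\sigma_j\sum_\iota\ \sum_{S\subset J_j,\,|S|\le2a}\ \sum_U g^j_{\iota,S,U}\,1\{t_{<j}=\iota\}\,\chi_S(z^j)\sqrt{\omega(U)}\,\chi_U(z^{>j}).
\]
The coefficients $g^j$ are independent standard Gaussians, and $\sigma_j=\rho_j(q_j+1)^{-a}(d+1)^{-R/2}$. Put $\xi_{R+1}=0$. The variance of $\xi_j(z)$ is at most $\rho_j^2$, so $\|\xi_j\|_\infty\le d\rho_j$ with probability tending to one. Let
\[
\nu_j=\prod_{i\le j}(1+\xi_i),\qquad h_j=h\Big(x_0+\sum_{i\le j}\rho_it_i\Big),\qquad \ell_j(z,y)=\nu_j\,h_j^y(1-h_j)^{1-y},
\]
with $\nu_0=1$. The data law $P$ is proportional to $\ell_{R+1}$. Under $Q$, $z$ is uniform and $y$ is an independent Bernoulli$(h(x_0))$ variable. With probability tending to one, $P$ satisfies the conditions of Lemma~\ref{red} and $|P-Q|\le\delta Q$. The target is the first coefficient of block $R+1$, which we list first. It equals $\pm\rho_{R+1}/\sqrt d$.

Apply Theorem~\ref{t3}, whose error is $o(1)$ for our $\delta$. Add the constant query to each batch and condition on the simulator's randomness. In \emph{experiment $j$}, a query $\psi$ receives the answer
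\[
\sum_y\E_z[\psi(z,y)\ell_j(z,y)]+\varsigma\zeta ,
\]
where $z$ is uniform and $\zeta$ is a fresh standard Gaussian. In experiment $R+1$, dividing by the answer to the constant query gives errors of at most $\delta/K$, with probability tending to one. It therefore suffices to show that the answers in experiment $R+1$ are asymptotically independent of $v_{R+1}$.

\medskip
\noindent\emph{Step 3: the induction.} Let $Y_{\le j}$ be the answers to the first $j$ batches, and let $\Theta_j=(v_1,\dots,v_j,g^1,\dots,g^{j-1})$. Given $\Theta_j$, experiment $j$ has the form of the first experiment in Lemma~\ref{gauss}, with $g_0=g^j$. Given also the later parameters, experiment $i>j$ has the form of the second. Let $g_j^\perp$ be the corresponding projection, and put $\mathcal W_j=(\Theta_j,Y_{\le j},g^\perp_j)$. We prove the following for $j=1,\dots,R$.
\begin{quote}
$(*_j)$ For each $i>j$, the laws of $(\mathcal W_j,v_{j+1})$ in experiments $i$ and $j$ are within $o(1)$ in total variation.
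\end{quote}
In experiment $j$, the variables $\mathcal W_j$ and $v_{j+1}$ are independent. So $(*_R)$, \eqref{exp} and Lemma~\ref{red} prove the theorem.

Assume $(*_{j-1})$; for $j=1$ nothing is needed and $\mathcal W_0$ is empty. We work in experiment $j$ and drop the index $j$ from $k,q,\rho,\sigma,J$.

The queries $\psi_r$ of the first $j$ batches are determined by $\mathcal W_{j-1}$. The vector $g^{j-1}$ is determined by $\mathcal W_{j-1}$ up to a subspace of dimension at most $N$, and this subspace is itself determined by $\mathcal W_{j-1}$. Hence all the functions $\nu_{j-1}\psi_r(\cdot,y)$ lie in a space $V^+$ of dimension at most $2N(N+1)$ that is determined by $\mathcal W_{j-1}$. By $(*_{j-1})$, in computing the probability of an event about $(\mathcal W_{j-1},v_j)$, we may treat $v_j$ as independent of $\mathcal W_{j-1}$ at a cost of $o(1)$.

\medskip
\noindent\emph{Step 4: the field $\xi_j$ makes every query noisy.} For a function $f$ of $z$ define
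\[
\hat f(\iota,S,U)=\E_z[f\,1\{t_{<j}=\iota\}\chi_S\chi_U],\qquad\|f\|_*^2=\sum_\iota\sum_{S\subset J}\sum_U\omega(U)\hat f(\iota,S,U)^2 .
\]
For each $\iota$, these coefficients define a function on $\{\pm1\}^J$ with values in $\ell^2(\omega)$. Multiplying $f$ by $h_j$ multiplies this function by $h(s_\iota+\rho t_j)$, where $s_\iota=x_0+o(1)$.

Call the terms with $|S|\le a$ the \emph{low part} and the others the \emph{high part}. Since $P(S\subset J)\le(q/d)^{|S|}$, the high part has mean squared norm at most $d^{-a/2}\|f\|_2^2$. Sum over an orthonormal basis of $V^+$. With probability tending to one, the high part of every $f\in V^+$ then has norm at most $d^{-a/8}\|f\|_2$.

Given $J$, apply Lemma~\ref{key} to the low parts, for each $\iota$. Its condition holds because $\rho q^{k+1}\to0$. The total failure probability is at most $Cd^{R+4\kappa-b}\to0$. From now on assume these two events, and also $|\nu_{j-1}|\le2$.

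For a vector $\alpha$ put $f^y=\nu_{j-1}\sum_r\alpha_r\psi_r(\cdot,y)$ and $e=f^0+h_j(f^1-f^0)$. By the definition of $\xi_j$,
\[
\alpha\ST\Sigma\alpha=\sigma^2\|e\|_{*,\le2a}^2+\varsigma^2\|\alpha\|^2,
\]
where the subscript restricts the norm to $|S|\le2a$.

Replacing $f^0,f^1$ by their low parts changes them, and $e$, by at most $C\varsigma\|\alpha\|$. After this replacement, expand $h$ to order $a$. The terms of $e$ with $|S|>2a$ then have norm at most $C(\rho\sqrt q)^{a+1}N\|\alpha\|\le C\varsigma\|\alpha\|$. Lemma~\ref{key} therefore gives
\begin{equation}\label{noise}
\|f^0\|_*^2+\|f^1\|_*^2\le C\rho^{-4k-2}\sigma^{-2}\,\alpha\ST\Sigma\alpha\qquad\text{for all }\alpha .
\end{equation}

\medskip
\noindent\emph{Step 5: the later levels are smaller than this noise.} Write $\ell_i-\ell_j=\nu_{j-1}\Lambda^y(z)$, where
\[
\Lambda^y=(1+\xi_j)\Big[\prod_{j<l\le i}(1+\xi_l)\,h_i^y(1-h_i)^{1-y}-h_j^y(1-h_j)^{1-y}\Big].
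\]
This depends on $z$ only through $t_{<j}$, $z^j_J$ and $z^{>j}$. Expand it as
\[
\Lambda^y=\sum_{\iota,S,U}\lambda^y(\iota,S,U)\,1\{t_{<j}=\iota\}\chi_S\chi_U .
\]
Keep $\Theta_j$ and the queries fixed. Average over the later parameters and a fresh copy of $g^j$. Pointwise, $\E(\Lambda^y)^2\le Cd\rho_{j+1}^2$. Hence $\E\sum_{\iota,S,U}(\lambda^y)^2\le Cd^{R+1}\rho_{j+1}^2$.

The law of $\Lambda^y$ is invariant under sign changes and permutations within each later block. Sign changes make coefficients with different $U$ uncorrelated. Permutations make $\E\sum_{\iota,S}\lambda^y(\iota,S,U)^2$ constant on the orbit of $U$, which has $1/\omega(U)$ elements. Applying the Cauchy--Schwarz inequality for each $U$ gives
\[
\E\big(\E_z[f^y\Lambda^y]\big)^2=\sum_U\E\Big(\sum_{\iota,S}\hat f^y\lambda^y\Big)^2\le Cd^{R+1}\rho_{j+1}^2\|f^y\|_*^2 .
\]
Use this with \eqref{noise}, letting $\alpha$ run through the rows of $\Sigma^{-1/2}$. In the notation of Lemma~\ref{gauss},
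\[
\E\big(\|x\|^2+\|B\|_F^2\big)\le CNd^{R+1}\rho_{j+1}^2\rho^{-4k-2}\sigma^{-2}\le Cd^{\kappa+2R+1-2b}=o(N^{-2}).
\]
The expectation is over the later parameters. In experiment $j$ they are independent of $\Theta_j$ and the answers, so the hypothesis of Lemma~\ref{gauss} holds. This proves $(*_j)$, and with it Theorem~\ref{t4}.\hfill$\square$

\begin{thebibliography}{99}\small
\bibitem[Arjevani and Shamir(2015)]{AS} Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.
\bibitem[Barnes and \"Ozg\"ur(2019)]{BO} Barnes, L. P. and \"Ozg\"ur, A. (2019). Minimax bounds for distributed logistic regression. arXiv:1910.01625.
\bibitem[Bonawitz et al.(2017)]{Bon} Bonawitz, K. et al. (2017). Practical secure aggregation for privacy-preserving machine learning. \emph{ACM CCS}.
\bibitem[Bonhomme et al.(2024)]{BJW} Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
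\bibitem[Chang(2002)]{Chang} Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. \emph{Duke Math. J.} 113.
\bibitem[Dagan and Feldman(2020)]{DF} Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}.
\bibitem[Diakonikolas et al.(2017)]{DKS} Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
\bibitem[Duchi et al.(2014)]{Duchi} Duchi, J., Jordan, M., Wainwright, M. and Zhang, Y. (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.
\bibitem[Huang and Huo(2015)]{HH} Huang, C. and Huo, X. (2015). A distributed one-step estimator. arXiv:1511.01443.
\bibitem[Huggins et al.(2017)]{HAB} Huggins, J., Adams, R. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. \emph{NeurIPS}.
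\bibitem[Kearns(1998)]{Kearns} Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45.
\bibitem[Li et al.(2014)]{LNW} Li, Y., Nguyen, H. and Woodruff, D. (2014). Turnstile streaming algorithms might as well be linear sketches. \emph{STOC}.
\bibitem[Lin and Xi(2011)]{LX} Lin, N. and Xi, R. (2011). Aggregated estimating equation estimation. \emph{Stat. Interface} 4.
\bibitem[O'Donnell(2014)]{OD} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Patarasuk and Yuan(2009)]{PY} Patarasuk, P. and Yuan, X. (2009). Bandwidth optimal all-reduce algorithms for clusters of workstations. \emph{J. Parallel Distrib. Comput.} 69.
\bibitem[Robins et al.(2008)]{Robins} Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
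\bibitem[Steinhardt et al.(2016)]{SVW} Steinhardt, J., Valiant, G. and Wager, S. (2016). Memory, communication, and statistical queries. \emph{COLT}.
\bibitem[Tropp(2012)]{Tropp} Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\bibitem[Wang et al.(2020)]{Wang} Wang, F. et al. (2020). Efficient estimation for generalized linear models on a distributed system with nonrandomly distributed data. arXiv:2004.02414.
\bibitem[Zhang et al.(2013)]{ZDW} Zhang, Y., Duchi, J. and Wainwright, M. (2013). Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.} 14.
\bibitem[Zhou et al.(2020)]{Zhou} Zhou, P., Yu, Z., Ma, J., Tian, M. and Fan, Y. (2020). Communication-efficient distributed estimator for generalized linear models with a diverging number of covariates. arXiv:2001.06194.
\end{thebibliography}
\end{document}
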